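# Cost-Minimizing Vehicle Routing with Disruption Needs More Than Factorial Time under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-period vehicle routing problem with disruption (VRPMD), a vehicle may be lost on any arc, and demands are measured against expected deliveries. Huang and Xu showed that its cost minimization and fulfillment maximization models are NP-hard. We give exact algorithms for both models, and lower bounds that assume the Exponential Time Hypothesis. Let $n$ be the number of customers and $K$ the number of vehicles, and ignore factors polynomial in the input length. Cost minimization has complexity $2^{\Theta(n^2\log n)}$ when $K\le n^\gamma$ for a fixed $\gamma>2$. It has complexity $2^{\Theta(n^{2+\theta})}$ when $K\le 2^{n^\theta}$ for a fixed rational $0<\theta\le1$. For unrestricted $K$, its complexity lies between $2^{\Omega(n^3)}$ and $2^{O(n^3\log n)}$. These lower bounds hold for symmetric metric costs and disruption probabilities between 0.01 and 0.10. They use nodes of zero demand and numbers with polynomially many digits. In contrast, fulfillment maximization can be solved in time $3^n$ for every $K$, and it cannot be solved in time $2^{o(n)}$.

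## 1. Introduction

Relief convoys often travel the same unsafe roads week after week. A vehicle that is stopped on the way loses its cargo, so the planner must send more than is needed and must weigh short roads against safe ones. Huang and Xu [1] model this situation as the VRPMD. In their first model, (VRPMD–1), all demands must be met in expectation at minimum travel cost. In the second, (VRPMD–2), the expected amount delivered is maximized. Their Theorems 1 and 2 state that both models are NP-hard.

NP-hardness does not distinguish these models from each other, or from the traveling salesman problem, which can be solved in about $2^n$ steps. The goal of this paper is to determine how much time an exact solution requires. Table 1 summarizes the answer. The lower bounds assume the Exponential Time Hypothesis (ETH), and the algorithms are deterministic and unconditional.

**Table 1.** Running times, up to factors polynomial in the input length.

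| Model | Fleet size | Achievable | Impossible under ETH |
|---|---|---|---|
| (VRPMD–1) | $K\le n^\gamma$, fixed $\gamma>2$ | $2^{O(n^2\log n)}$ | $2^{o(n^2\log n)}$ |
| (VRPMD–1) | $K\le 2^{n^\theta}$, fixed rational $0<\theta\le 1$ | $2^{O(n^{2+\theta})}$ | $2^{o(n^{2+\theta})}$ |
| (VRPMD–1) | unrestricted | $2^{O(n^3\log n)}$ | $2^{o(n^3)}$ |
| (VRPMD–2) | unrestricted | $3^n$ | $2^{o(n)}$ |

Thus, under ETH, minimizing cost takes far longer than trying all $n!$ orders of the customers. This is so even when the disruption probabilities lie in the range $[0.01,0.10]$ used in the experiments of [1]. The difficulty comes from exactness: a plan within a factor $1+\varepsilon$ of the minimum cost can be found in time $3^n$ times a polynomial in $K$, $1/\varepsilon$ and the input length.

Section 2 reviews related work. Section 3 defines the models and proves the lower bounds. Section 4 describes the structure of optimal plans, and Section 5 turns this structure into algorithms. Section 6 lists the questions that remain open.

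## 2. Literature Review

The VRPMD was introduced in the thesis of Xu [2] and in [1]. These works prove NP-hardness and give heuristics, and they compute exact solutions by enumerating routes. We know of no stronger lower bound or faster exact algorithm. Approximation algorithms are known for related problems, such as team routing with survival probabilities [3] and multi-depot split delivery routing [4].

Without disruption, (VRPMD–1) is the split delivery vehicle routing problem (SDVRP). Its complexity on special networks was studied in [5]. Dror and Trudeau [6] showed that, for metric costs, some optimal SDVRP solution has no cycle of split deliveries. Property 2 of [1] excludes cycles formed by two routes in the VRPMD. Our Property 1 excludes all cycles. The exchange argument behind it is familiar from generalized flows and fair division [7]. Our dynamic program combines the subset recursions of Held and Karp [8] for tours and of Dreyfus and Wagner [9] for trees.

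Lower bounds beyond $2^{O(n)}$ are known under ETH for some problems outside routing. Channel assignment needs time $2^{\Omega(n\log n)}$ [10], and list edge coloring needs time $2^{\Omega(n^2)}$ [11]. Knop, Pilipczuk and Wrochna [12] obtain tight bounds for integer programs by packing many Boolean constraints into a few equations. We also use packing, but we must keep the number of *variables* small, since a network has only about $n^2$ arcs. We do so by reusing the same variables for several customers.

Finally, our treatment of large fleets uses the pigeonhole argument for sparse integer solutions [13,14]. It also uses the fact that optimal solutions under a fixed term order are closed under taking smaller vectors [15].

## 3. Models

The network is a complete directed graph on the depot $0$ and the customers $1,\dots,n$, where $n\ge2$. It has $m=n(n+1)$ arcs. Arc $(i,j)$ has a positive integer cost $c_{ij}$ and a survival probability $p_{ij}=1-q_{ij}\in(0,1]$. Customer $i$ has demand $d_i\ge0$, and there are $K$ vehicles of capacity $Q$. All data are rational and written in binary, and $L$ denotes the input length.

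A route is a closed walk from the depot. As in Section 4 of [1], a route may revisit nodes and pass through nodes without serving them, and several vehicles may use the same route. The set of routes is determined by the network and is not listed in the input.

Let $c_r$ be the cost of the route of vehicle $r$. Let $\phi_{ir}$ be the product of the survival probabilities up to its first visit to $i$. Delivering at a later visit is never better. If the vehicle carries $y_{ir}$ units for $i$, its expected delivery is $z_{ir}=\phi_{ir}y_{ir}$. A *plan* consists of at most $K$ routes and deliveries $z_{ir}\ge0$ to visited customers such that

$$\sum_i z_{ir}/\phi_{ir}\le Q\qquad\text{for every vehicle } r. \tag{1}$$

It is useful to restate (1). The *expected load* of a vehicle starts at $Q$, is multiplied by $p_{ij}$ on arc $(i,j)$, and decreases by $z_{ir}$ at a delivery. Condition (1) says that the expected load never becomes negative.

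**Cost minimization.** (VRPMD–1) minimizes $\sum_r c_r$ over plans with $\sum_r z_{ir}\ge d_i$ for all $i$.

**Fulfillment maximization.** (VRPMD–2) maximizes $\sum_{i,r}z_{ir}$ over plans with $\sum_r z_{ir}\le d_i$ for all $i$.

### Complexity

ETH asserts that, for some $\delta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\delta v})$. It implies that 3-SAT with $N$ clauses has no $2^{o(N)}$ algorithm, and that Hamiltonicity on $n$ vertices has no $2^{o(n)}$ algorithm [16].

We start from the 1-in-3 problem [17]. Its input is a system of $N$ equations $x+x'+x''=1$ in binary variables, where a variable may be repeated within an equation. This problem also has no $2^{o(N)}$ algorithm under ETH, by the following standard reduction from 3-SAT. The equation $o+o+o'=1$ forces $o=0$, and $x+\bar x+o=1$ defines the negation of $x$. A clause $\ell_1\vee\ell_2\vee\ell_3$ becomes

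$$\bar\ell_1+a+b=b+\ell_2+c=c+d+\bar\ell_3=1$$

with four new variables.

**Theorem 1.** *Assume ETH. Then (VRPMD–1) cannot be solved*

*(a) in time $2^{o(n^2\log n)}L^{O(1)}$ on instances with $K\le n^\gamma$, for any fixed $\gamma>2$;*

*(b) in time $2^{o(n^{2+\theta})}L^{O(1)}$ on instances with $K\le2^{n^\theta}$, for any fixed rational $0<\theta\le1$.*

*In particular, it has no $2^{o(n^3)}L^{O(1)}$ algorithm. These statements hold even if costs and probabilities are symmetric, the costs satisfy the triangle inequality, and $0.01\le q_{ij}\le0.10$ on every arc.*

The proof has two steps. We first divide the equations into $\tau$ blocks that all use the same $O(N/\tau)$ integer variables. We then represent each variable by an edge and each block by a customer.

**Lemma 1.** *Given a 1-in-3 system with $N$ equations and an integer $1\le\tau\le N^{1/3}$, let $\mu=\lceil N/\tau\rceil$. In time polynomial in $N$, we can construct a set $E$ with $|E|\le35\mu$, a positive integer $k\le9\mu2^\tau$, vectors $\alpha,\beta\in\mathbb Z_{\ge0}^E$, and nonnegative integers $\alpha_1^*,\dots,\alpha_\tau^*,\beta^*$ with the following property. The system is satisfiable if and only if there are $f^1,\dots,f^\tau\in\mathbb Z_{\ge0}^E$ such that*

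$$\|f^t\|_1=k,\qquad \alpha\cdot f^t=\alpha_t^*\quad(1\le t\le\tau),\qquad \sum_t\beta\cdot f^t=\beta^*. \tag{2}$$

**Proof.** Add equations on new variables until there are $\tau\mu$ equations, and divide them into $\tau$ blocks of $\mu$ equations. Each block has $3\mu$ *slots*, one for each occurrence of a variable.

Join consecutive occurrences of each variable by a directed *wire*. There are at most $3\tau\mu$ wires. Group them by the ordered pair of blocks that they join, and split each group into as few *bundles* of at most $\tau$ wires as possible. Since $\tau^2\le\mu$, there are at most $3\mu+\tau^2\le4\mu$ bundles.

Fix an order of the wires in each bundle. A bundle has two *ends*, one formed by the tails of its wires and one by their heads. An end $\eta$ lies in a single block $t(\eta)$ and lists slots $j_0,\dots,j_{l-1}$ of that block, with $l\le\tau$. Define the linear form

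$$\Lambda_\eta(w)=\sum_{i<l}2^iw_{j_i}.$$

The set $E$ consists of variables $w_1,\dots,w_{3\mu}$ and four variables $x_\eta,\bar x_\eta,y_\eta,\bar y_\eta$ for each end $\eta$. Hence $|E|\le3\mu+32\mu$. The vector $f^t$ assigns a value to every variable of $E$. We require it to satisfy the *local equations*

$$
\begin{aligned}
w_{3i-2}+w_{3i-1}+w_{3i}&=1 &&(1\le i\le\mu),\\
x_\eta+y_\eta-\Lambda_\eta(w)&=0 &&\text{for every end }\eta,\\
x_\eta+\bar x_\eta&=2^\tau\,[t=t(\eta)] &&\text{for every end }\eta,\\
y_\eta+\bar y_\eta&=2^\tau\,[t\ne t(\eta)] &&\text{for every end }\eta.
\end{aligned}
$$

Here brackets denote indicators. Only the right-hand sides depend on $t$.

The first line makes $w$ binary, so $0\le\Lambda_\eta(w)<2^\tau$. Every $w$ satisfying the first line has a unique extension to the other variables. In this extension, $x_\eta=\Lambda_\eta(w)$ if $t=t(\eta)$, and $x_\eta=0$ otherwise. Every local solution has the same coordinate sum

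$$k=\mu+2^\tau\cdot(\text{number of ends})\le9\mu2^\tau.$$

For each bundle with ends $\eta,\eta'$, impose the *global equation*

$$\sum_t x_\eta^t-\sum_t x_{\eta'}^t=0.$$

Given the local equations, this says that $\Lambda_\eta(w^{t(\eta)})=\Lambda_{\eta'}(w^{t(\eta')})$. Binary expansions are unique, so it holds exactly when every wire of the bundle joins two equal values. Thus the local and global equations are solvable if and only if the original system is satisfiable.

It remains to aggregate the equations. Subject to $f^t\ge0$ and $\|f^t\|_1=k$, the two sides of any equation differ by less than an integer $D$ of $O(\tau+\log N)$ bits. Multiply the local equations by distinct powers of $D$ and add them, using the same multipliers for all $t$. The sum holds only if all the equations hold, as one sees by considering the smallest power whose equation fails. Aggregate the global equations in the same way.

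Finally, add a large integer $D'$ to every coefficient of the two resulting linear forms. Add $kD'$ to each local right-hand side and $\tau kD'$ to the global one. This makes all data nonnegative and gives (2). All numbers have polynomially many bits. □

**Lemma 2.** *For the same $N$ and $\tau$, we can construct in polynomial time an instance of (VRPMD–1) and a number $C^*$ such that (2) is solvable if and only if some feasible plan costs at most $C^*$. The instance satisfies the restrictions on costs and probabilities in Theorem 1, and*

$$n=\Theta\big(\sqrt{N/\tau}\big),\qquad n\ge11\sqrt{N/\tau},\qquad K\le18N2^\tau .$$

**Proof.** Put $K=\tau k\le 18N2^\tau$ and $p=0.98$. Define

$$\Gamma=1+\beta^*+K\max_e\beta_e,\qquad a_e=\Gamma\alpha_e+\beta_e,\qquad a_{\max}=\max_e a_e,$$

$$Z=1000\Big(1+Ka_{\max}+\Gamma\sum_t\alpha_t^*+\beta^*\Big).$$

The customers form two sets $X,Y$, each of size $\lceil\sqrt{35\mu}\,\rceil$, together with $\tau$ *targets* $t$ and one *collector* $g$. Since $\tau\le\sqrt{N/\tau}$, the bounds on $n$ follow. Assign to each $e\in E$ its own pair in $X\times Y$. Costs and probabilities are the same in both directions and are as follows.

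| Edge | Cost | Survival probability |
|---|---|---|
| depot to $X$, $Y$ to a target, a target to $g$ | $Z$ | $p$ |
| the pair assigned to $e\in E$ | $Z+a_e$ | $p(1+a_e/Z)$ |
| $g$ to the depot | $Z$ | $p^5$ |
| every other edge | $2Z$ | $p^5$ |

All costs lie in $[Z,2Z]$, so they satisfy the triangle inequality. All survival probabilities lie between $p^5>0.90$ and $1.001p<0.99$. The nodes of $X\cup Y$ have zero demand. Set

$$Q=Z/p^3,\qquad d_t=Zk+\Gamma\alpha_t^*,\qquad d_g=p\beta^*,\qquad C^*=5ZK+\Gamma\sum_t\alpha_t^*+\beta^*.$$

A vehicle that starts with $0,u,v,t$, where $(u,v)$ is assigned to $e$, reaches target $t$ with expected load $Z+a_e$. We call such a vehicle *standard*.

Suppose first that (2) has a solution. Send $f_e^t$ vehicles along $0,u,v,t,g,0$, where $(u,v)$ is assigned to $e$. The total expected load reaching $t$ is

$$Zk+a\cdot f^t=d_t+\beta\cdot f^t.$$

Deliver $d_t$ there and carry the rest to $g$. The collector receives $p\sum_t\beta\cdot f^t=d_g$. This plan uses $K$ vehicles and costs exactly $C^*$.

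Conversely, consider a feasible plan of cost at most $C^*$.

*Step 1: there are exactly $K$ vehicles, and all are standard.* The edges in the first two rows of the table form a layered graph with layers $\{0\}$, $X$, $Y$, the targets, and $\{g\}$. A walk in this graph from the depot to a target either is a standard start or has at least five edges. Any other walk to a target uses an edge of probability $p^5$.

Hence a nonstandard vehicle reaches any target with probability at most $(1.001p)^5<0.97p^3$. It delivers at most $0.97Z$ to all targets together. A standard vehicle delivers at most $Z+a_{\max}$ to them. With fewer than $K$ standard vehicles, the targets would receive at most

$$(K-1)(Z+a_{\max})+0.97Z<KZ\le\sum_t d_t,$$

which is impossible.

*Step 2: each vehicle visits exactly one target.* Returning from a target to the depot costs $2Z$ if the vehicle goes directly or through $g$ alone. Any other return costs at least $3Z$. Every route therefore costs at least $5Z$. Since $C^*<5ZK+Z$, every vehicle uses one of the two cheap returns.

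*Step 3: the vehicle counts solve (2).* Let $f_e^t$ be the number of vehicles that use the edge of $e$ and then visit $t$. The expected load reaching $t$ must cover its demand, so

$$Z\|f^t\|_1+\Gamma\,\alpha\cdot f^t+\beta\cdot f^t=Zk+\Gamma\alpha_t^*+s_t \tag{3}$$

for some integer $s_t\ge0$. The collector receives at most $p\sum_ts_t$, so $\sum_ts_t\ge\beta^*$. Summing (3) over $t$ shows that the cost of the plan is

$$5ZK+\sum_ta\cdot f^t=5ZK+\Gamma\sum_t\alpha_t^*+\sum_ts_t.$$

The cost is at most $C^*$, so $\sum_ts_t=\beta^*$.

Now $a\cdot f^t$ and $\Gamma\alpha_t^*+s_t$ both lie in $[0,Z)$. Equation (3) therefore gives $\|f^t\|_1=k$. Next, $\beta\cdot f^t$ and $s_t$ both lie in $[0,\Gamma)$. Hence $\alpha\cdot f^t=\alpha_t^*$ and $\beta\cdot f^t=s_t$. Summing the last equality over $t$ completes (2). □

**Proof of Theorem 1.** We apply Lemmas 1 and 2 for sufficiently large $N$. In both cases below, $L$ is polynomial in $N$.

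For (a), we may decrease $\gamma$ and assume that it is rational. Take $\tau=\lceil\tfrac{\gamma-2}{4}\log_2N\rceil$. Then $n=\Theta(\sqrt{N/\log N})$, and $K=O(N^{1+(\gamma-2)/4})$ is at most $n^\gamma$. Moreover, $n^2\log n=\Theta(N)$.

For (b), take $\tau=\lfloor N^{\theta/(2+\theta)}\rfloor\le N^{1/3}$. Then $n^{2+\theta}=\Theta(N)$ and $n^\theta\ge11^\theta N^{\theta/(2+\theta)}$. Therefore $\log_2K\le\tau+O(\log N)\le n^\theta$.

In either case, the excluded algorithm would solve the 1-in-3 problem in time $2^{o(N)}$. □

The routes constructed in Lemma 2 are simple cycles with five arcs. Theorem 1 therefore also holds if revisits are forbidden.

For the second model we adapt the Hamiltonicity reduction of [1]. We give every arc a positive disruption probability, so that revisits cannot help.

**Theorem 2.** *Assume ETH. Then (VRPMD–2) cannot be solved in time $2^{o(n)}L^{O(1)}$, even with one vehicle and unit demands.*

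**Proof.** Given a graph on $\{0,\dots,n\}$, set $p_{ij}=1/2$ on its edges and $p_{ij}=1/4$ elsewhere. Let $Q=\sum_{j=1}^n2^j$. The $j$th new customer on a route is reached with probability at most $2^{-j}$. By (1), all demands can be met if and only if equality holds for every $j$. This happens exactly when the route begins with a Hamiltonian path of the graph starting at $0$. □

## 4. Analytical Properties

Surplus deliveries can always be discarded. We may therefore assume in both models that $\sum_rz_{ir}\le d_i$. The *value* of a plan is $\sum_{i,r}z_{ir}$, and a plan is feasible for (VRPMD–1) exactly when its value is $\sum_id_i$.

Customer $i$ is a *stop* of vehicle $r$ if $z_{ir}>0$. The first visits to the stops divide a route into *legs*. The *delivery graph* is the bipartite graph that joins each vehicle to its stops.

**Definition 1.** A plan is *normal* if it satisfies three conditions:

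1. Every vehicle has a stop, and every leg is a simple path.
2. The delivery graph is a forest.
3. Each tree contains at most one customer whose demand is not fully met.

**Property 1.** *Every plan can be replaced by a normal plan that has no more vehicles, no larger cost and no smaller value.*

**Proof.** Fix the routes and choose deliveries of maximum value. Among these, minimize the number of positive deliveries, and then maximize the number of fully served customers.

Consider a path or cycle $i_0,r_1,i_1,\dots,r_l,i_l$ in the delivery graph. For a real number $\delta_0$, put

$$\delta_j=\delta_{j-1}\,\phi_{i_jr_j}/\phi_{i_{j-1}r_j}\qquad(1\le j\le l).$$

Let vehicle $r_j$ deliver $\delta_{j-1}$ less to $i_{j-1}$ and $\delta_j$ more to $i_j$. The left side of (1) does not change, and neither do the totals at $i_1,\dots,i_{l-1}$. Choose the sign of $\delta_0$ so that $\delta_l-\delta_0\ge0$. For either sign, some delivery decreases.

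If $i_l=i_0$, increase $|\delta_0|$ until a delivery vanishes, and discard any surplus at $i_0$. If $i_0\ne i_l$ and neither is fully served, increase $|\delta_0|$ until a delivery vanishes or one of them becomes fully served. Both cases contradict the choice of deliveries. This proves conditions 2 and 3.

Finally, remove vehicles without stops and delete cycles within legs, keeping all $z_{ir}$. These changes do not increase the cost and do not decrease $\phi_{ir}$ at any stop. □

We will use two consequences. First, a normal route has at most $n+1$ legs. Hence a normal plan uses each arc at most $K(n+1)$ times and makes at most $Km$ arc traversals in total.

Second, call a vehicle *shared* if it has at least two stops. If there are $l\ge1$ shared vehicles with $\sigma$ stops in total, the forest condition gives $2l\le\sigma\le n+l-1$. Thus there are at most $n-1$ shared vehicles, with at most $2n-2$ stops and $3n-3$ legs in total.

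In (VRPMD–2), almost all of a large fleet can be assigned in advance.

**Property 2.** *(VRPMD–2) reduces in polynomial time to the case $K\le n^2+2n$ on the same network.*

**Proof.** Let $\rho_i$ be $Q$ times the largest survival probability of a path from $0$ to $i$. Put $s_i=\max\{0,\lfloor d_i/\rho_i\rfloor-n\}$.

Fix the shared vehicles of an optimal normal plan and their deliveries. They supply at most $(n-1)\rho_i$ to customer $i$. At least $K-n+1$ vehicles remain for trips with one stop, and we may assume that these trips use most reliable paths.

Successive trips to $i$ yield gains $\rho_i,\dots,\rho_i$, then possibly one smaller positive gain, and then zero. The first $s_i$ gains equal $\rho_i$, and we call them *sure*. At most $n+1$ further gains at $i$ are positive.

It is optimal to select the largest positive gains until vehicles or gains run out. Break ties by customer index and then by position. The selection contains at least

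$$h=\min\Big\{\sum_is_i,\ \max\{0,K-n^2-2n\}\Big\}$$

sure gains, so it contains the first $h$ sure gains in this order. These do not depend on the shared vehicles, and their number at each customer is found by sorting the $\rho_i$.

Dispatch these $h$ vehicles and reduce the demands accordingly. Either at most $n^2+2n$ vehicles remain, or every remaining demand is below $(n+1)\rho_i$. In the latter case, $n(n+1)$ vehicles meet all remaining demands, and the others can be ignored. □

In (VRPMD–1), vehicles with the same single stop may need different paths, because cost is traded against reliability. The next property limits the possibilities.

Fix a customer $i$. Let $\mathcal P_i$ be the set of simple paths from $0$ to $i$, and let $\phi_P$ be the survival probability of $P\in\mathcal P_i$. For $x\in\mathbb Z_{\ge0}^{\mathcal P_i}$, let $Mx\in\mathbb Z_{\ge0}^m$ record how often each arc is used when path $P$ is taken $x_P$ times.

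Order the vectors $x$ by $\sum_P\phi_Px_P$, breaking ties lexicographically. We call $x$ *canonical* if it is the largest vector with image $Mx$. The image determines both the total cost and the number of paths, since each path leaves the depot exactly once.

**Property 3.** *Let $x$ be canonical, and define $y_P=\min\{x_P,m\}$. Then $y$ is canonical, $\|y\|_1\le m^3$, and at most $3m$ entries of $y$ equal $m$. All canonical vectors of norm at most $m^3$ can be listed in time $2^{O(n^2\log n)}L^{O(1)}$.*

**Proof.** Every integer vector $0\le u\le x$ is canonical. Indeed, if $u'$ were larger than $u$ and $Mu'=Mu$, then $x-u+u'$ would be larger than $x$ and have the same image.

Distinct canonical vectors have distinct images. Counting the vectors below such a $u$ gives

$$\prod_P(u_P+1)\le(\|u\|_1+1)^m. \tag{4}$$

Suppose that $x$ has at least $m^2$ positive entries. Apply (4) to the indicator vector of $m^2$ of them. This gives $2^m\le m^2+1$, which is false because $m\ge6$. Hence $\|y\|_1\le m^3$.

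If $s$ entries of $y$ equal $m$, then (4) gives

$$(m+1)^s\le(m^3+1)^m\le(m+1)^{3m},$$

so $s\le3m$.

To list the vectors, process the images $f\in\{0,\dots,m^3\}^m$ in order of increasing norm, starting with the zero vector. For $f\ne0$, try each path $P$. Take the canonical vector of $f-Me_P$, if one exists, and add the unit vector $e_P$. By the first paragraph, the largest result is the canonical vector of $f$. If there is no result, $f$ is not an image. There are $(m^3+1)^m$ images to consider and $2^{O(n\log n)}$ paths. □

## 5. Algorithm Design

Removing an edge from the delivery forest leaves two parts that interact through a single delivery. This allows a dynamic program that stores one number for each state.

Give every arc a nonzero weight vector $\omega_{ij}\in\mathbb Z_{\ge0}^s$. The *label* of a family of routes is the pair consisting of its number of vehicles and its total weight. For an integer $H\ge1$, let

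$$\mathcal B=\{0,\dots,K\}\times\{0,\dots,H\}^s.$$

When adding labels, we identify $\omega_{ij}$ with $(0,\omega_{ij})$.

**Lemma 3.** *In time $3^n(|\mathcal B|+L)^{O(1)}$, we can compute a list of plans with the following property. For every normal plan with label in $\mathcal B$, the list contains a plan with the same label and at least the same value. This remains true if some arcs are forbidden.*

**Proof.** We use five tables indexed by a set $S$ of customers and a label $b\in\mathcal B$. In the first four, the customers of $S$ are fully served, possibly with the help of additional complete routes. The label counts these additional routes as well.

- $F(v,S,b)$ is the expected load of a vehicle that has traveled from the depot to $v$.
- $R(v,S,b)$ is the expected load that a vehicle needs at $v$ to finish its route. This vehicle is not included in the vehicle count of $b$.
- $G(i,S,b)$, for $i\notin S$, is the amount delivered to $i$ by one complete route.
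- $U(i,S,b)$, for $i\notin S$, is the amount delivered to $i$ by any number of complete routes.
- $W(S,b)$ is the value of a plan that delivers only to $S$.

An entry of $R$ is the smallest number offered to it by the rules below. Every other entry is the largest number offered to it. A rule applies only if its inputs exist, all displayed unions are disjoint, and the resulting label lies in $\mathcal B$.

*Initialization.*

$$F(0,\emptyset,(1,0))\leftarrow Q,\qquad R(0,\emptyset,0)\leftarrow0,\qquad U(i,\emptyset,0)\leftarrow0,\qquad W(\emptyset,0)\leftarrow0.$$

*Travel along an allowed arc $(u,v)$.*

$$F(v,S,b+\omega_{uv})\leftarrow p_{uv}F(u,S,b),\qquad R(u,S,b+\omega_{uv})\leftarrow R(v,S,b)/p_{uv}.$$

*Complete the service of customer $j$.* With $e=\max\{0,d_j-U(j,S',b')\}$,

$$F(j,S\cup S'\cup\{j\},b+b')\leftarrow F(j,S,b)-e\quad\text{if this is nonnegative},$$

$$R(j,S\cup S'\cup\{j\},b+b')\leftarrow R(j,S,b)+e.$$

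*Join the two parts of a route at $i\notin S\cup S'$.*

$$G(i,S\cup S',b+b')\leftarrow F(i,S,b)-R(i,S',b')\quad\text{if this is nonnegative}.$$

*Add a route that serves $i$.*

$$U(i,S\cup S',b+b')\leftarrow U(i,S,b)+G(i,S',b').$$

*Add a tree with root $i$.*

$$W(S\cup S'\cup\{i\},b+b')\leftarrow W(S,b)+\sum_{j\in S'}d_j+\min\{d_i,U(i,S',b')\}.$$

Evaluate the entries in order of increasing $|S|+\|b\|_1$, breaking ties in the order $F,R,G,U,W$. Each rule then uses only earlier entries.

Every rule describes a valid operation on expected loads, after any surplus is discarded. Because the sets are disjoint, no customer is counted twice. Thus each entry of $W$ is realized by a plan with the stated label, which is recovered by tracing back the rules. These plans form the list.

Now consider a normal plan. Root each tree at its customer that is not fully served, or at any customer if there is none. For a customer $i$, let $S_i$ be the set of customers strictly below $i$, and let $b_i$ be the label of all routes below $i$. We claim that $U(i,S_i,b_i)$ is at least the amount that $i$ receives from its child vehicles.

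We argue from the leaves upward. The claim holds at a leaf customer by initialization. Let $r$ be a child vehicle of $i$, and cut its route at the stop $i$. Follow the first part forward using $F$, and the second part backward using $R$.

Every other stop $j$ of $r$ is a child of $r$ and is fully served. By induction, the service rule with $(S',b')=(S_j,b_j)$ has $e\le z_{jr}$. All rules are monotone. Hence the resulting entry of $F$ is at least the actual expected load on arrival at $i$. The resulting entry of $R$ is at most the actual expected load on departure from $i$.

The joining rule therefore offers at least $z_{ir}$. Adding the child vehicles one at a time proves the claim. Adding the trees one at a time then gives an entry of $W$ with the required label and value.

There are $3^n$ ordered pairs of disjoint customer sets, so the rules are applied $3^n(n|\mathcal B|)^{O(1)}$ times. Each entry is the value of an arithmetic formula with $O(n+\|b\|_1)$ operations on input numbers. Its length is therefore polynomial in $L$ and $|\mathcal B|$. □

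### Cost minimization

**Theorem 3.** *(VRPMD–1) can be solved exactly*

*(a) in time $2^{O(n^2\log(nK))}L^{O(1)}$, and*

*(b) in time $2^{O(n^3\log n)}L^{O(1)}$, with repeated routes written using binary multiplicities.*

*Moreover, (c) for every $0<\varepsilon\le1$, in time $3^n(K+L+1/\varepsilon)^{O(1)}$ we can either detect infeasibility or find a feasible plan of cost at most $1+\varepsilon$ times the optimum.*

**Proof.** (a) Let $s=m$, and give each arc its own unit vector as its weight. Take $H=K(n+1)$. Every normal plan has its label in $\mathcal B$, the label determines the cost, and $|\mathcal B|=2^{O(n^2\log(nK))}$.

Apply Lemma 3 and return the cheapest listed plan of value $\sum_id_i$. By Property 1, this plan is optimal. If there is no such plan, the instance is infeasible.

(b) Consider an optimal normal plan. We may assume that every vehicle whose only stop is $i$ delivers its entire expected load there and returns by a cheapest path. Here we allow surplus again.

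The outward paths of these vehicles form a vector $x^i$ indexed by $\mathcal P_i$. Replace $x^i$ by the canonical vector with the same image. The cost and the number of vehicles stay the same, and the supply to $i$ does not decrease.

Enumerate the routes and stops of the shared vehicles. They have at most $3n-3$ simple legs, so there are $2^{O(n^2\log n)}$ choices. For every customer $i$, also enumerate the vector $y^i=\min\{x^i,m\}$. By Property 3, there are $2^{O(n^3\log n)}$ choices in total, and we may restrict attention to vectors with at most $3m$ entries equal to $m$.

If $y_P^i<m$, fix $x_P^i=y_P^i$. Otherwise, let $x_P^i\ge m$ be an integer variable. There are at most $3mn$ such variables. The deliveries of the shared vehicles give at most $2n-2$ real variables $z_{ir}\ge0$.

The cost, the fleet bound and the capacity constraints (1) are linear in these variables. So are the demand constraints

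$$Q\sum_{P\in\mathcal P_i}\phi_Px_P^i+\sum_{r\text{ shared}}z_{ir}\ge d_i .$$

Every solution of one of these programs is a feasible plan, and one of the programs contains an optimal plan.

We can make the real variables integral as well. After clearing denominators, the constraints involving them have the form $Bz\le b(x)$. The matrix $B$ is integral and has $O(n)$ rows and columns, and $b(x)$ is integral whenever $x$ is. For fixed $x$ the feasible region is bounded. If it is nonempty, it has a vertex whose coordinates are multiples of $1/\Delta$, where $\Delta$ is the absolute determinant of a nonsingular square submatrix of $B$. Try all $2^{O(n)}$ such submatrices and substitute $z=z'/\Delta$ with $z'$ integral. The cost does not depend on $z$.

An integer linear program with $\nu$ variables can be solved in time $\nu^{O(\nu)}$ times a polynomial in its encoding length [18]. Here $\nu=O(n^3)$, which gives the stated bound.

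(c) Try each arc cost $c^*$ as the largest cost of an arc used by an optimal normal plan, and forbid all more expensive arcs. Put $u=\varepsilon c^*/(Km)$ and use the scalar weights $\omega_{ij}=1+\lfloor c_{ij}/u\rfloor$. Then

$$c_{ij}\le u\,\omega_{ij}\le c_{ij}+u.$$

A normal plan has at most $Km$ arc traversals, so we may take $H=\lceil Km(1+Km/\varepsilon)\rceil$. For the correct $c^*$, Lemma 3 lists a feasible plan with the same weight as the optimal plan. Its cost is at most

$$\mathrm{OPT}+uKm=\mathrm{OPT}+\varepsilon c^*\le(1+\varepsilon)\mathrm{OPT}.$$

Return the cheapest feasible plan found, or report infeasibility if none is found. □

Part (a) matches both bounds of Theorem 1 up to the constant in the exponent.

### Fulfillment maximization

**Theorem 4.** *(VRPMD–2) can be solved exactly in time $3^nL^{O(1)}$ for every fleet size, with repeated routes written using binary multiplicities.*

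**Proof.** By Property 2, we may assume that $K\le n^2+2n$. Apply Lemma 3 with scalar weights $\omega_{ij}=1$ and $H=Km$. Then $|\mathcal B|$ is polynomial in $n$. By Property 1, a listed plan of maximum value is optimal. □

## 6. Conclusions and Future Research Directions

The two VRPMD models are both NP-hard, but under ETH their exact complexities are far apart. Fulfillment maximization has complexity $2^{\Theta(n)}$. Cost minimization has complexity $2^{\Theta(n^2\log n)}$ with at most $n^3$ vehicles, and $2^{\Theta(n^3)}$ with at most $2^n$ vehicles. Theorem 3(c) shows that, for polynomial fleets, allowing a small relative error in the cost restores single-exponential time.

Three questions remain open. For unrestricted fleets, our bounds for cost minimization differ by a factor $\log n$ in the exponent. For fleets of at most $n^2$ vehicles, and in particular for a single vehicle, we do not know whether Theorem 3(a) is optimal. Finally, it would be interesting to lower the base 3 in Theorem 4 to 2.
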